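# A Short Security Proof for Billing with Rebates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PBR protocol of Danezis, Kohlweiss and Rial lets a customer pay a noisy bill and recover the excess later from a hidden balance. Their main theorem states that PBR realizes its ideal functionality when the meter is honest and either the provider or the user is statically corrupted. We give a shorter, self-contained proof, for arbitrary tariffs and deposit relations. The provider case takes two game transitions, and the user case follows from one invariant. We assume unforgeable signatures, zero-knowledge proofs with on-line extraction, and binding homomorphic commitments that remain hiding when a sum of openings is published. We also spell out some checks that the protocol leaves implicit. The hiding condition holds for Pedersen commitments and the usual integer commitments. The original proof needs it as well: we show that the theorem implies it.

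## 1 Introduction

Metered services, from electricity to leased computing clouds, produce detailed records of what their customers do. Cryptographic billing keeps these records from the provider, but the total alone can be revealing. Danezis, Kohlweiss and Rial [1] therefore let the customer add noise to each bill. In their protocol for private billing with rebates (PBR), the noise accumulates in a committed balance on which later bills can draw. An agency that owes \$900 for its cloud may pay \$1000 this month and deduct \$100 the next. The provider should learn the amounts paid and nothing more, while being sure that the balance never drops below zero.

Theorem 1 of [1] makes this guarantee precise. We reprove it using two observations. First, a simulator that can simulate proofs has no use for a plausible consumption history: it can commit to zero everywhere and put the whole fee into the noise. Second, unless a building block fails, each commitment accepted from a cheating user has exactly one known value, and these values add. The provider's checks on commitments then become the functionality's checks on values.

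One hypothesis needs care. PBR publishes a sum of openings, and ordinary hiding says nothing about openings. With hiding read in this weakest sense, the theorem is false for contrived commitment schemes. We use a form of hiding that covers the sum, derive it for the standard schemes, and show that no proof of the theorem can avoid it.

**Discussion of the state of the art.** The only earlier proof of the theorem that we know is the one in [1]. It has twelve game transitions, seven of them imported from the analysis of the smart metering protocol of Rial and Danezis [2]. Its provider simulator keeps the proven statements true. To do so it maintains a second balance, finds a reading that the tariff prices at zero, and finds the largest deposit consistent with a public instance. Our proof needs none of these objects, and its provider case makes no use of unforgeability. We apply zero-knowledge to every proof in the protocol. This is the hypothesis stated in [1], although the argument there uses only witness indistinguishability for payments. In the user case we rely on the same kinds of failure events as [1, 2], but treat them in a single experiment.

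Jawurek, Johns and Kerschbaum [3] give a short analysis of time-of-use billing with Pedersen commitments, for an honest verifier and without a balance. Later work treats multiple meters and users [4] and the modular use of commitments [5]. Hidden prepaid balances already appear in priced oblivious transfer [6, 7]. Our techniques are standard. Simulating the proofs before changing the hidden values follows Naor and Yung [8], and comparing executions that agree until a bad event is systematized by Bellare and Rogaway [9].

**Outline.** Section 2 defines the building blocks. Section 3 presents the functionality, the protocol and the theorem, which is proved in Section 4. Appendix A, which the proof does not use, shows that the hiding condition is necessary.

## 2 Cryptographic Building Blocks

Algorithms and adversaries run in probabilistic polynomial time (p.p.t.) in the security parameter $k$. We write $\equiv$ for computational indistinguishability.

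**Signature Schemes.** Honest signatures always verify. *Unforgeability* means that an adversary with a signing oracle has negligible probability of producing a valid signature on a message it has not queried.

**Commitment Schemes.** For parameters $par$, which we omit from the notation, $\mathsf{Commit}(x)$ returns a commitment $c$ and an opening $o$ such that $\mathsf{Open}(c,x,o)$ accepts. Values and openings lie in abelian groups. The scheme is *homomorphic*: if $\mathsf{Open}(c,x,o)$ and $\mathsf{Open}(c',x',o')$ accept, then so does $\mathsf{Open}(c\otimes c',x+x',o+o')$. It is *binding* if, for honestly generated parameters, an adversary has negligible probability of opening one commitment to two values.

For independent $(c,o)\leftarrow\mathsf{Commit}(x)$ and $(c',o')\leftarrow\mathsf{Commit}(y)$, put
$$T(x,y)=(c,\ c',\ o+o').$$
The scheme is *hiding under sums* if $T(x,y)\equiv T(0,x+y)$ for adversarially chosen $x,y$. In PBR the provider supplies $par$, so correctness, homomorphism and hiding refer to any parameters it is able to register.

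**Lemma 1.** *The following schemes, in which the opening is the randomness $r$, are hiding under sums.*

1. *Any scheme that is hiding in the ordinary sense and has $c=\mathsf{Com}(x;r)$, where $\mathsf{Com}$ is a homomorphism between groups with efficient operations and $r$ is uniform in a finite abelian group. This includes Pedersen commitments [10].*
2. *Integer commitments $c=g^xh^r$ as in [11], where $g\in\langle h\rangle$ and $r$ is uniform in $[0,B)$ with $B\ge 2^k\,\mathrm{ord}(h)$.*

*Proof.* Let $r,s$ be the two openings. In case 1, $u=r+s$ is uniform and independent of $r$, and $T(x,y)=(c,\ c^{-1}\otimes\mathsf{Com}(x+y;u),\ u)$. Replacing $c$ by a commitment to $0$ gives $T(0,x+y)$.

In case 2, write $g^x=h^\delta$ with $0\le\delta<\mathrm{ord}(h)$. Then $T(x,y)$ with coins $(r,s)$ equals $T(0,x+y)$ with coins $(r+\delta,s-\delta)$. The statistical distance is thus at most $2\delta/B\le 2^{1-k}$. □

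**Proofs of Knowledge.** We write $\mathsf{NIPK}\{w:\phi\}$ for a non-interactive proof of knowledge of a witness $w$ to the statement $\phi$. The proof system may have a setup, such as a reference string or a random oracle.

*Zero-knowledge* means that a p.p.t. simulator can supply the setup and produce proofs from statements alone. An adversary who adaptively submits statements with valid witnesses cannot tell it from the real setup and prover. We require nothing of its output on false statements.

*Extractability* means that a p.p.t. extractor can supply a setup indistinguishable from the real one and, except with negligible probability, compute a witness for each valid proof an adversary presents. This is needed only for honestly generated $par$ and keys, whose secrets the extractor does not receive. Extraction is on-line, that is, without rewinding (see [12]). The simulator in [1, Listing 5] uses it in the same way, extracting while it interacts with the environment.

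## 3 Private Billing with Rebates

### 3.1 Security Model

The parties are a meter M, a user U and a provider P. We use the simulation-based model [13] as in [1]. Public keys and $par$ are registered at the start, and messages between honest parties are delivered over secure channels without involving the adversary. The meter is honest. One of P and U is corrupted from the start, and is written $\tilde{\mathrm P}$ or $\tilde{\mathrm U}$.

An environment $\mathsf{Env}$ controls the corrupted party, adaptively chooses the inputs of the honest parties, and sees their outputs. In the ideal execution the honest parties relay their inputs and outputs to and from a functionality, and a simulator takes the corrupted party's place towards that functionality. The protocol is *secure* against that party if some p.p.t. simulator makes the real and ideal executions indistinguishable to every p.p.t. $\mathsf{Env}$.

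### 3.2 Ideal Functionality

Fix an efficiently decidable deposit relation $R$ and an efficiently decidable set $Y$ of policies. A policy $\Upsilon$ is an efficient function that assigns a price to a reading $(x,y)$, where $x$ is the consumption and $y$ is other data, such as the time. Deposits and noise both change the balance, and we denote either by $v$. Amounts are integers. (The proof only adds amounts and evaluates the predicate "$\ge0$", so it applies unchanged if both the protocol and the functionality compute in $\mathbb Z_q$.) Throughout, $I=\{\mathit{from},\dots,\mathit{until}\}$.

---
**Listing 1** Functionality $\mathcal F_{\mathsf{PBR}}$

Initially $d=0$ and $bal=0$.

- On $(\mathtt{Policy},\Upsilon)$ from P with $\Upsilon\in Y$: store $\Upsilon$ and pass the message to U.
- On $(\mathtt{Consume},x,y)$ from M: increment $d$, store $(x_d,y_d)=(x,y)$, and pass the message to U.
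- On $(\mathtt{Deposit},(v,wit),inst)$ from U with $bal+v\ge0$ and $((v,wit),inst)\in R$: add $v$ to $bal$ and send $(\mathtt{Deposit},inst)$ to P.
- On $(\mathtt{Payment},\mathit{from},\mathit{until},v)$ from U with $bal+v\ge0$ and $1\le \mathit{from}\le \mathit{until}\le d$: add $v$ to $bal$ and send $(\mathtt{Pay},\mathit{from},\mathit{until},\mathit{fee})$ to P, where $\mathit{fee}=v+\sum_{i\in I}\Upsilon(x_i,y_i)$.

---

### 3.3 Protocol

The proof that a price is correct depends on the tariff, and we describe it generically. A policy comes with a list of *entries*, such as table rows, rates or polynomial pieces, which P signs. An efficient predicate, which may depend on $\Upsilon$, says whether a list $E$ *prices $(x,y)$ at $p$*. Lists of entries of $\Upsilon$ price $(x,y)$ only at $\Upsilon(x,y)$, and a list that does so can be found efficiently. A tariff that is evaluated directly inside the proof is the case of empty $E$.

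---
**Listing 2** Protocol PBR

U and P each hold $c_{bal}$, initially a fixed commitment to $0$ with a public opening. U also holds its value $bal$ and its opening $o_{bal}$.

**Policy.** On input $\Upsilon\in Y$, P takes a fresh serial number $t$ and signs $\langle t,e\rangle$ for each entry $e$. It sends $\Upsilon_s$, consisting of $t$, $\Upsilon$ and the signatures. U checks $\Upsilon\in Y$ and the signatures, stores $\Upsilon_s$, and outputs $(\mathtt{Policy},\Upsilon)$.

**Consume.** On input $(x,y)$, M increments $d$ and computes $(a_d,\alpha_d)\leftarrow\mathsf{Commit}(x)$, $(b_d,\beta_d)\leftarrow\mathsf{Commit}(y)$ and a signature $\sigma_d$ on $\langle d,a_d,b_d\rangle$. It sends these values and the reading to U. U checks the index, openings and signature, stores everything as reading $d$, and outputs $(\mathtt{Consume},x,y)$.

**Deposit and Payment.** U tests its input as in Listing 1. It computes $(c,o)\leftarrow\mathsf{Commit}(v)$ and
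$$\pi\leftarrow\mathsf{NIPK}\{(v,o,bal,o_{bal}):\ \mathsf{Open}(c,v,o)\wedge\mathsf{Open}(c_{bal},bal,o_{bal})\wedge bal+v\ge0\}.$$
It then replaces $(bal,o_{bal},c_{bal})$ by $(bal+v,\ o_{bal}+o,\ c_{bal}\otimes c)$.

- For a deposit, $\pi$ also proves knowledge of $wit$ with $((v,wit),inst)\in R$. U sends $(c,\pi,inst)$, and P accepts if $\pi$ verifies.
- For a payment, U computes for each $i\in I$ the price $p_i=\Upsilon(x_i,y_i)$, a commitment $(c_i,o_i)\leftarrow\mathsf{Commit}(p_i)$, and a proof $\pi_i$. This proves knowledge of openings of $a_i,b_i,c_i$ to values $x_i,y_i,p_i$, of a list $E_i$ that prices $(x_i,y_i)$ at $p_i$, and of P's signatures on $\langle t,e\rangle$ for all $e\in E_i$. With $\mathit{fee}=v+\sum_{i\in I}p_i$ and $o_{\mathit{fee}}=o+\sum_{i\in I}o_i$, U sends
$$(\mathit{from},\ \mathit{until},\ \mathit{fee},\ o_{\mathit{fee}},\ c,\ \pi,\ \{\sigma_i,a_i,b_i,c_i,\pi_i\}_{i\in I}).$$
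P accepts if $1\le \mathit{from}\le \mathit{until}$, each $\sigma_i$ is valid on $\langle i,a_i,b_i\rangle$, the proofs verify for its current policy and $c_{bal}$, and $o_{\mathit{fee}}$ opens $c\otimes\bigotimes_{i\in I}c_i$ to $\mathit{fee}$.

On accepting, P replaces $c_{bal}$ by $c_{bal}\otimes c$ and outputs $(\mathtt{Deposit},inst)$ or $(\mathtt{Pay},\mathit{from},\mathit{until},\mathit{fee})$.

---

These are Listings 1–3 of [1] in shorter notation, with the following points made explicit.

- An input or message that fails a test is dropped without a change of state. So is a payment that precedes the first policy.
- Readings are numbered from 1. Like the functionality, P refuses empty intervals and policies outside $Y$.
- The serial number $t$ ties $\pi_i$ to the current policy. It can be omitted if the policy is set only once.
- The proof $\pi$ in a payment refers to the noise commitment, where [1] has the misprint $c_{inc}$.

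If U also signs its messages, the proofs below are unaffected.

**Theorem 1** (cf. [1, Theorem 1]). *Suppose that the signature schemes are unforgeable, the homomorphic commitment scheme is binding and hiding under sums, and the proof system is zero-knowledge and on-line extractable. Then, for all $R$ and $Y$ as above and in the model of Section 3.1, PBR is secure against a corrupted provider and against a corrupted user.*

## 4 Proof of the Theorem

We prove one claim for each corrupted party. Both simulators play the registration authority and generate the keys of the honest parties themselves.

**Claim (Security Against a Corrupted Provider).** *If the proof system is zero-knowledge and the commitment scheme is hiding under sums, then PBR is secure against $\tilde{\mathrm P}$.*

*Proof.* Two transitions lead from the real execution to the simulator of Listing 3.

– **Game 0:** The real execution.

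– **Game 1:** The setup and all proofs are simulated.

In Game 0, U has a valid witness for every proof: it has tested its input and the policy signatures, and $o_{bal}$ opens $c_{bal}$ by the homomorphic property. Hence Game 1 $\equiv$ Game 0 by zero-knowledge.

We also delete the variable $o_{bal}$, which is now unused, and U's checks on the meter's messages, which always succeed. After this, *openings are used only to form the sums $o_{\mathit{fee}}$*.

– **Game 2:** In each payment, the noise commitment $c$ contains $\mathit{fee}$. All other calls to $\mathsf{Commit}$, which we call *ordinary*, commit to $0$. U still uses the true readings and amounts for its tests, outputs, balance and fees.

**Lemma 2.** *Game 2 $\equiv$ Game 1.*

*Proof.* Number the ordinary commitments in order of creation, and let $n$ be a polynomial bound on their number. In hybrid $H_j$ the first $j$ of them contain $0$ and the others contain their true values. Each noise commitment contains $\mathit{fee}$ minus the contents of the price commitments of its payment. Thus $H_0$ is Game 1 and $H_n$ is Game 2.

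Let $x$ be the true value of the $j$-th ordinary commitment. Suppose that it is a price commitment, and let $y$ be the content in $H_{j-1}$ of the noise commitment of the same payment. Both values are determined when the payment input arrives. Passing to $H_j$ changes these two contents from $(x,y)$ to $(0,x+y)$, and the two openings are used only through their sum. Given a challenge $T(x,y)$ or $T(0,x+y)$, a reduction can therefore generate everything else itself and obtain $H_{j-1}$ or $H_j$ respectively.

If it is instead a reading or deposit commitment, its opening is never used. The reduction then takes $y=0$ and uses only the first component of the challenge.

Choosing $j$ uniformly turns advantage $\varepsilon$ between the two games into advantage $\varepsilon/n$ against hiding under sums. □

Game 2 is distributed as the ideal execution. Indeed, U's policy, readings and balance evolve by the rules of $\mathcal F_{\mathsf{PBR}}$. So U gives the same outputs to $\mathsf{Env}$, and it contacts $\tilde{\mathrm P}$ exactly when the functionality would, with the same $inst$ or $(\mathit{from},\mathit{until},\mathit{fee})$. From these data its message is built as in Listing 3. The simulator merely postpones the meter's work until it is needed, which $\mathsf{Env}$ cannot observe. □

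---
**Listing 3** Simulator $\mathsf{Sim}_{\tilde{\mathrm P}}$

Run copies of M and U, with simulated setup and proofs, and with U's tests on deposit and payment inputs switched off. Forward U's messages to $\tilde{\mathrm P}$.

- On $\Upsilon_s$ from $\tilde{\mathrm P}$: give it to U. If U outputs $(\mathtt{Policy},\Upsilon)$, send this to $\mathcal F_{\mathsf{PBR}}$.
- On $(\mathtt{Deposit},inst)$ from $\mathcal F_{\mathsf{PBR}}$: run U's deposit for $inst$ with $v=0$.
- On $(\mathtt{Pay},\mathit{from},\mathit{until},\mathit{fee})$ from $\mathcal F_{\mathsf{PBR}}$: while M's counter is below $\mathit{until}$, give M the reading $(0,0)$. Then run U's payment with $v=\mathit{fee}$ and every $p_i$ set to $0$.

---

**Claim (Security Against a Corrupted User).** *If the signature schemes of M and P are unforgeable, the commitment scheme is binding, and the proof system is on-line extractable, then PBR is secure against $\tilde{\mathrm U}$.*

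*Proof.* Consider the ideal execution with the simulator of Listing 4. Let $G$ be the same experiment, except that $\mathsf{Env}$ receives the outputs of the simulator's copy of P in place of the functionality's outputs to P. From the viewpoint of $\mathsf{Env}$, $G$ is the real execution with the extractor's setup, so it is indistinguishable from the real execution. Run on the same coins, $G$ and the ideal execution coincide as long as these two outputs agree. It suffices to show that, in $G$, they always agree except with negligible probability.

Keep a list $L$ of valid openings. It contains the initial opening of $c_{bal}$, the meter's openings, all extracted openings, and each accepted $o_{\mathit{fee}}$. For each accepted message it also contains the openings of $c_{bal}\otimes c$ and, for a payment, of $c\otimes\bigotimes_i c_i$ that result from adding the extracted ones. Call a run *bad* if at some point

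1. extraction fails for a proof in an accepted message;
2. an accepted $\sigma_i$ or an extracted policy signature is on a message that its signer has not yet signed; or
3. $L$ opens one commitment to two values.

The experiment is efficient, generates $par$ honestly, and uses the signing keys only to sign. A reduction can thus run it and stop at the event in question. By extractability, unforgeability and binding respectively, each event has negligible probability.

Fix a run that is not bad. By construction, the copies of P and M have the same policy and readings as $\mathcal F_{\mathsf{PBR}}$. We show by induction on the user's messages that the outputs agree and that
$$L\text{ opens P's commitment }c_{bal}\text{ to the functionality's balance }bal.\tag{$*$}$$
This holds initially. A rejected message causes no output and no change of state, so consider an accepted one, with extracted amount $v$. By $(*)$ and the absence of event 3, the balance extracted from $\pi$ is $bal$. Hence $bal+v\ge0$.

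*Deposit.* The extracted witness satisfies $R$. The functionality therefore accepts and outputs $(\mathtt{Deposit},inst)$, as P does.

*Payment.* As event 2 does not occur, M has signed $\langle i,a_i,b_i\rangle$ for every $i\in I$. Hence $\mathit{until}\le d$, and the functionality accepts. M signs each index once, so $a_i,b_i$ are its commitments to the $i$-th reading. As event 3 does not occur, the values extracted from them are the true $x_i,y_i$.

Again because event 2 does not occur, $E_i$ consists of entries of the current policy. The extracted price is therefore $p_i=\Upsilon(x_i,y_i)$. Now $L$ opens $c\otimes\bigotimes_i c_i$ both to $\mathit{fee}$ and to $v+\sum_i\Upsilon(x_i,y_i)$. These values must be equal, so the outputs agree.

In both cases the new balance is $bal+v$, the new commitment is $c_{bal}\otimes c$, and $L$ opens the latter to the former. This restores $(*)$. □

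---
**Listing 4** Simulator $\mathsf{Sim}_{\tilde{\mathrm U}}$

Run honest copies of M and P with the extractor's setup. Forward their messages to $\tilde{\mathrm U}$.

- On a $\mathtt{Policy}$ or $\mathtt{Consume}$ message from $\mathcal F_{\mathsf{PBR}}$: give it as input to P or M respectively.
- On a message from $\tilde{\mathrm U}$: give it to P. If P accepts, extract witnesses from its proofs. If this succeeds, send $(\mathtt{Deposit},(v,wit),inst)$ or $(\mathtt{Payment},\mathit{from},\mathit{until},v)$ to $\mathcal F_{\mathsf{PBR}}$, with $v$ and $wit$ taken from the witness of $\pi$.

---

The two claims together prove Theorem 1.

## 5 Conclusions

The two guarantees of PBR rest on separate assumptions. Privacy follows from zero-knowledge and hiding under sums, by a simulator that never searches for a reading or a deposit. Correct billing follows from extraction, unforgeability and binding, which keep the committed balance equal to the ideal one. Both arguments allow negative noise, withdrawals, policy changes and overlapping billing intervals. As in [1], adaptive corruptions and dishonest meters are outside the model.

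## References

1. Danezis, G., Kohlweiss, M., Rial, A.: Differentially private billing with rebates. In: Information Hiding (2011). Listing numbers refer to the version with proofs.
2. Rial, A., Danezis, G.: Privacy-preserving smart metering. Technical Report MSR-TR-2010-150, Microsoft Research (2010); also in WPES (2011)
3. Jawurek, M., Johns, M., Kerschbaum, F.: Plug-in privacy for smart metering billing. arXiv:1012.2248 (2010)
4. Rial, A., Danezis, G., Kohlweiss, M.: Privacy-preserving smart metering revisited. International Journal of Information Security **17** (2018)
5. Camenisch, J., Dubovitskaya, M., Rial, A.: UC commitments for modular protocol design and applications to revocation and attribute tokens. In: CRYPTO (2016)
6. Aiello, B., Ishai, Y., Reingold, O.: Priced oblivious transfer: How to sell digital goods. In: EUROCRYPT (2001)
7. Rial, A., Kohlweiss, M., Preneel, B.: Universally composable adaptive priced oblivious transfer. In: Pairing (2009)
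8. Naor, M., Yung, M.: Public-key cryptosystems provably secure against chosen ciphertext attacks. In: STOC (1990)
9. Bellare, M., Rogaway, P.: The security of triple encryption and a framework for code-based game-playing proofs. In: EUROCRYPT (2006)
10. Pedersen, T.P.: Non-interactive and information-theoretic secure verifiable secret sharing. In: CRYPTO (1991)
11. Damgård, I., Fujisaki, E.: A statistically-hiding integer commitment scheme based on groups with hidden order. In: ASIACRYPT (2002)
12. Fischlin, M.: Communication-efficient non-interactive proofs of knowledge with online extractors. In: CRYPTO (2005)
13. Canetti, R.: Universally composable security: A new paradigm for cryptographic protocols. In: FOCS (2001)

## A Necessity of Hiding Under Sums

Let $R$ be the equality relation of [1], in which the instance is the deposited amount, and let $Y$ contain the unit tariff $\Upsilon(x,\cdot)=x$ on the integers.

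**Lemma 3.** *If PBR is secure against a corrupted provider for these $R$ and $Y$, then its commitment scheme is hiding under sums.*

*Proof.* Let an adversary choose $par$, $x$ and $y$. Consider two environments that register $par$, set the unit tariff and deposit $|x|+|y|$. The first supplies the reading $(x,0)$ and has it paid with noise $y$. The second supplies $(0,0)$ and has it paid with noise $x+y$. Each gives the adversary the triple $(c_1,c,o_{\mathit{fee}})$ from the payment message and outputs its answer.

In both cases the functionality reports the same deposit and the same fee $x+y$, so the two ideal executions have the same output distribution. In the real executions the triples are $T(x,y)$ and $T(0,x+y)$. By security, the adversary's advantage is negligible. □

Ordinary hiding, even when perfect, does not imply this property. Take any homomorphic scheme, append $x^2$ to each fresh opening of $x$, add openings componentwise, and let $\mathsf{Open}$ ignore the new component. Hiding, binding and the homomorphic property are all preserved. Yet the new component equals $2$ in $T(1,1)$ and $4$ in $T(0,2)$. By Lemma 3, PBR with this scheme is insecure.
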